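# Update Time versus History in Join Size Estimation over Weighted Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashed sketches estimate the join size of two streams to within $\epsilon$ times the geometric mean of their self-join sizes. For failure probability $\delta$ they use $O(\epsilon^{-2}\log\frac1\delta)$ words and $O(\log\frac1\delta)$ time per update. We determine how much of this time can be saved by remembering the past. Consider all algorithms that use this space and whose memory has at most $h$ words of entropy given the current frequencies and the random seed. Their best amortized cell-probe update time is $\Theta\big(1+\log\frac1\delta/(1+\epsilon^2h)\big)$, and a plain buffer attains it. The result is for weighted insertions and deletions over a domain of size $N$, with words of $\Theta(\log N)$ bits, $1/N\le\delta\le1/3$ and $N^{-1/5000}\le\epsilon\le1/60$. The lower bound assumes neither linearity nor non-adaptive memory access.

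## 1 Introduction

A synopsis for estimating join sizes must be small and accurate, and it must keep up with the stream. Ganguly, Kesh and Saha [9] pursued these goals together, obtaining skew-sensitive error bounds with logarithmic update time. The logarithm comes from confidence boosting: every update is applied to many independent hash tables. This repetition is known to be necessary for space [12]. Its cost in time can be reduced by holding recent updates in a buffer and applying them together [1].

A buffer makes the memory depend on how the current relations were reached. We show that every algorithm that is asymptotically faster than hashed sketches in the same space must have such dependence. At optimal space, we determine how much it needs.

*Data Stream Model and Notation.* Streams $R$ and $S$ have frequency vectors $f$ and $g$ over a domain of size $N$. An update $(i,v)$ to one of them adds the integer weight $v$ to the frequency of $i$. An input is *legal* if it has at most $N$ updates and all frequencies stay in $[0,N]$. We write $J=\sum_i f_ig_i$, $\mathrm{SJ}(R)=\sum_i f_i^2$, $m_R=\sum_i f_i$ and $L=\log\frac1\delta$. Logarithms are binary, $\mathsf H$ denotes entropy, and vector norms are Euclidean.

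An algorithm has free access to a read-only random seed and has $s$ memory cells of $w$ bits, where $3\log N\le w=O(\log N)$. The next memory state is an arbitrary function of the seed, the current state and the update. Answers are arbitrary functions of the seed and the state. The *update time* is $t\ge1$ if, on every legal input, the expected total number of cell changes is at most $t$ times the number of updates. Our lower bounds charge only for these changes. Our upper bounds hold when reads are charged as well.

An $(\epsilon,\delta)$ *join estimator* returns $J\pm\epsilon(\mathrm{SJ}(R)\mathrm{SJ}(S))^{1/2}$ with probability at least $1-\delta$ on each legal input. An $(\epsilon,\delta)$ *self-join estimator* similarly returns $(1\pm\epsilon)\mathrm{SJ}(R)$.

**Definition 1.** *An algorithm has history $h$ if, for every random legal input independent of the seed, its final state $\mu$ satisfies $\mathsf H(\mu\mid \mathrm{seed},f,g)\le hw$.* □

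Every algorithm has history $s$. Linear sketches have history $0$, as do all structures with a canonical memory representation [8, 16]. A linear sketch with a buffer of $h$ cells has history $h$.

*Previous work.* Sketches for self-joins and joins originate in [3, 2]. Their hashed forms, CountSketch [5], FAST-AMS [19] and FAST-AGMS [6], use $O(L/\epsilon^2)$ words and $O(L)$ time per update. COUNT-MIN [7] has error $\epsilon m_Rm_S$, with $O(L/\epsilon)$ words and the same update time. REDSKETCH [9] subtracts frequent items from hashed sketches to obtain error bounds in terms of residual self-joins.

Larsen, Nelson and Nguyen [14] asked whether the factor $L$ in the update time is necessary. They considered *non-adaptive* algorithms, in which the seed and the updated item determine the cells probed. For point queries and norm estimation they proved a worst-case bound of $\Omega\big(L/\sqrt{\log N\log(es/t)}\big)$. For $\delta=1/N$ this bound never exceeds order $\sqrt{\log N}$, and it does not grow as $\epsilon$ decreases.

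Alman and Yu [1] used buffers and fast matrix multiplication to speed up updates. For constant $\epsilon$ and $\delta=1/N$, they obtained time $O(\log^{0.582}N)$ on a word RAM and $O(\log^{0.187}N)$ in the cell-probe model. They also observed that a bound of $\log^{\Omega(1)}N$ for all algorithms would imply that the matrix multiplication exponent exceeds 2. We know of no earlier update time lower bound for these problems that allows both adaptive probes and dependence on the past.

*Contributions.* Let $N^{-1/5000}\le\epsilon\le1/60$ and $1/N\le\delta\le1/3$. We prove that every join or self-join estimator in the above model satisfies

$$t=\Omega\left(\frac{L}{(1+\epsilon^2h)\,\log(2+\epsilon^2s/L)}\right). \tag{1}$$

This has the following consequences.

- At space $\Theta(L/\epsilon^2)$, with a large enough constant, the optimal update time is $\Theta(1+L/(1+\epsilon^2h))$ for every $h$. In particular, constant update time requires history proportional to the entire memory.
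- History $O(1/\epsilon^2)$ gives no asymptotic gain at this or any larger space. FAST-AGMS, with suitably wide tables, is optimal among all such algorithms.
- For constant $\epsilon$, $\delta=1/N$ and $O(\log N)$ words, the method of [1] attains time $(\log^{1+o(1)}N)/h$ with a buffer of $h\le\log^{0.156}N$ updates. This is optimal up to the factor $\log^{o(1)}N$.

Bound (1) also holds, with $L=\log N$, for finding frequent items with constant success probability. For the COUNT-MIN guarantee we prove a similar bound with a slightly larger logarithm in the denominator.

The proof first extracts from an arbitrary algorithm a linear map $U$ that its memory tracks and from which its answers can be simulated. Correctness forces the columns of $U$ to avoid subspaces of small dimension. We then walk through memory states by applying a random batch of updates and *retracting* a different batch that could have led to the same state. Small history leaves many batches to retract. Small update time confines the walk to a few cells, and these cells cannot record all the directions that it explores.

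Several ingredients come from earlier work. Reductions from streaming algorithms to linear sketches begin with [8, 15]. Conditioning on the states between independent random blocks is used in [11] and, for streams of polynomial length, in [13]. Gaussian lower bounds are transferred to integer sketches in [10]. We give a self-contained reduction, because we need $U$ to stay tied to the cells of the original algorithm. Restricting attention to a popular set of cells follows [14], and the Gaussian channel view follows [17]. The alternating walk is modeled on the entropy proof of the Blakley–Roy inequality [4, 18].

*Organization.* Section 2 gives the upper bounds and two standard lemmas. Section 3 proves (1), and Section 4 adapts the proof to the COUNT-MIN guarantee. Section 5 concludes.

## 2 Review

*FAST-AGMS and buffering.* FAST-AGMS keeps $D$ tables of $A$ counters for each stream, and an update changes one counter per table. Each pair of tables gives an unbiased estimate of $J$ with variance at most $2\,\mathrm{SJ}(R)\mathrm{SJ}(S)/A$ (see [6] or [9, Lemma 1]). By Chebyshev's inequality, the median estimate fails with probability at most $(8/(A\epsilon^2))^{D/2}$. The next theorem is a routine consequence.

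**Theorem 1.** *Let $0<\epsilon\le1$, $0<\delta\le1/3$ and $s\ge CL/\epsilon^2$, for a large enough constant $C$. There are $(\epsilon,\delta)$ join and self-join estimators with $s$ cells that have*

*(i) history $0$ and update time $O(1+L/\log(2+\epsilon^2s/L))$, or*

*(ii) history $h$ and update time $O(1+L/(1+\epsilon^2h))$, for any given $h\ge0$.*

*Proof.* For (i), take $A=\lfloor s/(20L)\rfloor$ and let $D$ be the least odd integer that is at least $2L/\log(A\epsilon^2/8)$. Then $D\le4L$, and the tables occupy at most $s/2$ cells.

For (ii), we may assume $s=O(L/\epsilon^2)$. If $h\le4/\epsilon^2$, use (i). Otherwise, add a buffer of $\lfloor\min(h,s/2)\rfloor$ cells, including a length counter. When it fills, apply its updates to the tables and clear it, using $O(s)$ probes. Queries take the buffered updates into account. The seed, the frequencies and the buffer determine the whole state. □

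*Two standard lemmas.* Throughout, $G$ denotes a standard Gaussian vector independent of the other variables. The first lemma is Lindeberg's replacement argument.

**Lemma 1.** *Let $Y_1,Y_2,\ldots$ be finitely many independent mean-zero random vectors with $\|Y_l\|\le b_l$. Then $\sigma G+\sum_lY_l$ is within total variation distance $2\sigma^{-3}\sum_lb_l^3$ of the centered Gaussian with the same covariance.*

*Proof.* For any measurable set $E$, the third derivative of $y\mapsto\Pr\{y+\sigma G\in E\}$ in a unit direction is at most $\sigma^{-3}\mathsf E|G_1^3-3G_1|\le\sqrt6\,\sigma^{-3}$ in absolute value. Replace the $Y_l$ one at a time by centered Gaussians $Y'_l$ with the same covariances. These satisfy $\mathsf E\|Y_l'\|^3\le3b_l^3$. The Taylor terms of order at most two have equal expectations, so replacement $l$ changes the probability of $E$ by at most $\frac{\sqrt6}{6}\sigma^{-3}\cdot4b_l^3$. □

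**Lemma 2.** *Let $Z$ take values in a finite set $\mathcal Z$, with $\mathsf H(Z\mid Y)\ge\log|\mathcal Z|-\Delta$. Suppose that, with probability at least $1/2$, $Z$ lies in a set that is determined by $Y$ and has size at most $\pi|\mathcal Z|$. Then $\log(1/\pi)\le2\Delta+2$.*

*Proof.* We may assume $\pi<1$. Conditioning on whether $Z$ lies in the set gives $\mathsf H(Z\mid Y)\le1+\log|\mathcal Z|-\frac12\log(1/\pi)$. □

## 3 Lower bound for join size estimation

A *frequent items algorithm* returns, with probability at least $2/3$, a list of $O(1/\epsilon^2)$ items that contains every $i$ with $f_i\ge\epsilon\,\mathrm{SJ}(R)^{1/2}>0$.

**Theorem 2.** *Let $N^{-1/5000}\le\epsilon\le1/60$ and $1/N\le\delta\le1/3$. Every $(\epsilon,\delta)$ join or self-join estimator with $s$ cells, history $h$ and update time $t$ satisfies (1). Every frequent items algorithm satisfies (1) with $L=\log N$.* □

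Theorems 1 and 2 together give the tight bounds stated in Section 1. For joins, the proof uses only inputs in which $S$ holds a single tuple. On such inputs the error bound stated for REDSKETCH with parameter $k$ [9, Theorem 2] is at most $5(\mathrm{SJ}(R)/k)^{1/2}$. Hence Theorem 2 also covers algorithms with that guarantee, when $\epsilon=5/\sqrt k$ is in the allowed range. We now prove Theorem 2.

### 3.1 The hard input

Let $n$ be the largest even integer not exceeding $N^{1/120}$. We use only the items $[n]=\{1,\ldots,n\}$. In the frequent items case, first run seven independent copies and return the union of the lists that have the allowed size. This multiplies $s$, $t$ and $h$ by at most seven.

We may assume that $t$ is an integer and $h\le s$. We may also assume that $N$ is large, $s\le n^{1/5}$ and, for estimators, $\delta\le10^{-8}$. Otherwise the right side of (1) is bounded by a constant. All $o(1)$ terms refer to $N\to\infty$. Set

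$$Q=n^{12},\quad M=n^{14},\quad \sigma=n^{47},\quad K=n^{96},\quad \kappa=\lceil w/\log n\rceil=O(1),\quad r=\kappa s+1,$$

$$k=\lfloor(60\epsilon)^{-2}\rfloor,\qquad \beta=1+\lceil12800\,\kappa h/k\rceil,\qquad b=\beta k.$$

Then $1\le k\le n^{1/20}$ and $b\le n$.

A *tuple* is an element $T\in[n]^k$, and $1_T=\sum_le_{T_l}$. A *batch* is a sequence of $b$ updates to $R$ with items in $[n]$ and weights in $[Q]$. Its items form $\beta$ consecutive tuples. Let $\mathcal Z$ be the set of batches, and let $z(Z)$ be the vector that the batch $Z$ adds to $f$.

A *block* is generated as follows. Draw $X$ uniformly from $[M]^n$ and add it to $f$ using $n$ updates. Then draw $\theta$ uniformly from $\{0,\ldots,n-1\}$ and perform $\theta$ rounds. Each round inserts a fresh uniform batch and then deletes it.

The hard input starts with $K$ independent blocks, whose vectors are $X_1,\ldots,X_K$. It ends with $n$ updates that bring $f$ to

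$$y=\lfloor\psi+\Phi1_T+\sigma G\rfloor. \tag{2}$$

Here $T$ is a uniform tuple and the floor is taken coordinatewise. With $\tau=\sigma\log n$, we set $\Phi=\tau\sqrt{n/k}$ and $\psi_i=2\tau+\tau\xi_i$, where the $\xi_i$ are independent uniform signs. The input is independent of the seed. On illegal inputs we extend the algorithm arbitrarily.

Let $\alpha=\sqrt\delta+n^{-1/2}$, or $\alpha=n^{-1/2}$ in the frequent items case. In both cases $\log(1/\alpha)=\Omega(L)$ and $\log(1/\alpha)\le\log n$. A subset of $[n]$ *recovers* $T$ if it has at most $\alpha n$ elements and contains $T_l$ for at least $0.9k$ positions $l$.

**Lemma 3.** *The seed and the final state determine a set that recovers $T$ with probability at least $0.999$.*

*Proof.* With probability $1-o(1)$, the entries of $T$ are distinct and $|G_i|\le\frac12\log n$ for all $i$. Fix such an input. Every coordinate of $y-\Phi1_T$ lies in $[0,4\tau]$, where $4\tau\le\Phi/8$. Thus $\|y\|\le5\Phi\sqrt k$. The input is legal, and it remains legal after either extra update used below.

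Every entry $i$ of $T$ has $y_i\ge\Phi\ge\epsilon\|y\|$. This settles the frequent items case, since $3^{-7}<0.0005$.

For a join estimator, estimate $y_i$ by applying $(i,1)$ to $S$ in a copy of the final state and querying. The error is at most $\epsilon\|y\|\le\Phi/4$.

For a self-join estimator, let $\Lambda=\lceil5\Phi\sqrt k\rceil$, and query before and after applying $(i,\Lambda)$ to $R$. The true values differ by $\Lambda^2+2\Lambda y_i$, and the two errors total at most $5\epsilon\Lambda^2$. This determines $y_i$ to within $\frac52\epsilon\Lambda\le\Phi/4$.

Return the items whose estimate is at least $\Phi/2$. Each item is misclassified with probability at most $2\delta$. By Markov's inequality, more than $\sqrt\delta\,n$ items outside $T$ are returned with probability at most $2\sqrt\delta$. More than $k/10$ entries of $T$ are missed with probability at most $20\delta$. □

### 3.2 Extracting a linear map

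Let $\mu_j$ be the state after $j$ blocks. Let $c_j$ and $V_j$ be the mean and covariance of $X_j$ given the seed, $\mu_{j-1}$ and $\mu_j$. Put $\Sigma_j=\sigma^2I+V_1+\cdots+V_j$.

A *context* consists of the seed, an independent uniform index $j\in[K]$, and the states $\mu_0,\ldots,\mu_{j-1}$. It determines the invertible matrix

$$U=\sigma\Sigma_{j-1}^{-1/2},$$

whose operator norm is at most 1. Let $u_i=Ue_i$.

Given a context, write $X$, $\theta$ and $\mu$ for the vector, the number of rounds and the final state of block $j$. Write $c(\mu)$ for $c_j$. As a separate experiment, apply one fresh uniform batch $Z$ to $\mu$, obtaining a state $\mu'$. Let $X'=X+z(Z)$, and let $W$ be the number of cells in which $\mu$ and $\mu'$ differ.

**Lemma 4.** *There is a context conditioned on which the following hold.*

*(i) $\|U(X-c(\mu))\|\le1$ with probability $1-o(1)$.*

*(ii) $\mathsf E[W\cdot\mathbf 1\{\theta<n/2\}]\le30tb$.*

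*(iii) $\mathsf H(\mu'\mid X')\le5hw$.*

*(iv) A randomized decoder, given $U(\psi+\Phi1_T)+\sigma G$, recovers $T$ with failure probability at most $0.006$.*

*Proof.* We first bound each quantity on average over contexts.

(*i*) Since $\operatorname{tr}V_j\le nM^2\le\sigma^2$, the eigenvalues of $\Sigma_{j-1}^{-1}V_j$ lie in $[0,1]$. On this interval $x\le2\ln(1+x)$, so

$$\sum_{j=1}^K\operatorname{tr}(\Sigma_{j-1}^{-1}V_j)\le2\ln\frac{\det\Sigma_K}{\det\Sigma_0}\le2n\ln(1+K).$$

Therefore

$$\mathsf E\|U(X-c(\mu))\|^2=\sigma^2\,\mathsf E\operatorname{tr}(\Sigma_{j-1}^{-1}V_j)\le\frac{2\sigma^2n\ln(1+K)}{K}=o(1).$$

(*ii*) Let $\chi_{j,l}$ be the expected number of cell changes caused by a fresh batch applied after $l$ rounds of block $j$. For $l<n/2$, the hard input contains round $l+1$ of that block with probability at least $1/2$, independently of what precedes it. The blocks contain at most $3Knb$ updates. Hence $\sum_j\sum_{l<n/2}\chi_{j,l}\le6tKnb$, and the average in (ii) is at most $6tb$.

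(*iii*) Apply Definition 1 to the first $j$ blocks followed by $Z$. The final frequency vector is determined by $X'$ and the first $j-1$ blocks. So $\mu'$ has entropy at most $hw$ given the context, those blocks and $X'$. Given the context and $X'$, the state $\mu'$ is independent of those blocks. The average in (iii) is thus at most $hw$.

(*iv*) For a fixed seed, prescribing $\mu_0,\ldots,\mu_{j-1}$ places a separate condition on each block. Thus $X_1,\ldots,X_{j-1}$ remain independent given the context, with means $c_l$ and covariances $V_l$. Suppose that a decoder knows the context and receives

$$\psi+\Phi1_T+\sigma G-\sum_{l<j}(X_l-c_l). \tag{3}$$

It can generate blocks $j,\ldots,K$ itself, starting from $\mu_{j-1}$. Since the $X_l$ are integer vectors, it can also compute the last $n$ updates, namely $\lfloor\psi+\Phi1_T+\sigma G-\sum_{l\le K}X_l\rfloor$. It therefore reproduces the final state and can apply Lemma 3.

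By Lemma 1, (3) is within total variation distance $2K(M\sqrt n/\sigma)^3=o(1)$ of $\psi+\Phi1_T+\Sigma_{j-1}^{1/2}G$, for each value of $\psi$ and $T$. Multiplying this vector by $U$ gives the input in (iv). The average failure probability is at most $0.001+o(1)$.

Each of the four nonnegative quantities exceeds five times its average with probability at most $1/5$. Some context therefore satisfies all four bounds. □

Fix this context from now on. Call a sequence of items $i_1,\ldots,i_d$ *independent* if each $u_{i_l}$ is at distance more than $n^{-10}$ from the span of its predecessors.

**Lemma 5.** *(i) Let $i_1,\ldots,i_d$ be independent. Let $v_1,\ldots,v_d$ be independent and uniform in $[Q]$, or in $[M]$. Then $\sum_lv_lu_{i_l}$ lies in any given unit ball with probability at most $n^{-d}$.*

*(ii) Every independent sequence has length at most $r$, and $\sum_{i\in[n]}\|u_i\|^2\le r+1$.*

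*(iii) Let $\mathcal I$ be a multiset of at most $n$ items, let $0<\tau\le\sigma n$, and put $\Gamma=\sigma^2I+\tau^2\sum_{i\in\mathcal I}u_iu_i^{\top}$. Then $\sum_{i\in\mathcal I}\tau^2u_i^\top\Gamma^{-1}u_i\le r+1$.*

*Proof.* (*i*) Project onto the last Gram–Schmidt direction of the sequence. Membership in the ball leaves at most $2n^{10}+1\le Q/n$ values for $v_d$. Once $v_d$ is fixed, the same holds for $v_{d-1}$, and so on.

(*ii*) By Lemma 4(i), $UX$ lies in one of $2^{sw}$ fixed unit balls with probability at least $1/2$. Given an independent sequence of length $d$, condition on the other coordinates of $X$ and apply (i). This gives $1/2\le2^{sw}n^{-d}$, so $d\le r$.

A maximal independent sequence thus spans a space of dimension at most $r$ that is within $n^{-10}$ of every $u_i$. Consequently, for every $\mathcal I$ as in (iii), the eigenvalues of $\sum_{i\in\mathcal I}u_iu_i^\top$ other than the $r$ largest sum to at most $n^{-19}$. For $\mathcal I=[n]$ all eigenvalues are at most 1, which bounds the trace by $r+1$.

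(*iii*) In terms of these eigenvalues $\lambda$, the sum equals $\sum_\lambda\tau^2\lambda/(\sigma^2+\tau^2\lambda)\le r+n^2\cdot n^{-19}$. □

The next lemma absorbs the background $\psi$ into the Gaussian noise.

**Lemma 6.** *Let $\rho=(r+1)/k$. There are a matrix $B$ of operator norm at most $n^2$ and a set of at least $\frac{249}{250}n$ items, called ordinary, such that the vectors $a_i=Bu_i$ have two properties. First, $\sum_{i\ \mathrm{ordinary}}\|a_i\|^2\le\rho n$. Second, a randomized decoder recovers $T$ from $\sum_la_{T_l}+G$ with probability at least $49/50$.*

*Proof.* Call $i$ ordinary if $\|u_i\|\le n^{-1/4}$. By Lemma 5(ii), at most $(r+1)\sqrt n=o(n)$ items are not ordinary. Form $\Gamma$ from the ordinary items as in Lemma 5(iii), and put $B=\Phi\Gamma^{-1/2}$. Its operator norm is at most $\Phi/\sigma\le n^2$. The first property follows from Lemma 5(iii), since $\Phi^2/\tau^2=n/k$.

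By Lemma 1, the total variation distance between $\sigma G+\tau\sum_{i\ \mathrm{ordinary}}\xi_iu_i$ and $\Gamma^{1/2}G$ is at most

$$2(\log n)^3\,n^{-1/4}(r+1)=o(1).$$

The new decoder multiplies its input by $\Gamma^{1/2}$. It then adds the remaining terms of $U\psi$, drawing the remaining signs itself, and runs the decoder of Lemma 4(iv). □

### 3.3 Recoverable tuples avoid small subspaces

Let $\bar a=\frac1n\sum_{i\ \mathrm{ordinary}}a_i$. Call a tuple $T$ *good* if

- the decoder of Lemma 6 succeeds on $T$ with probability at least $1/2$,
- at most $k/10$ of its entries are not ordinary, and
- $\big\|\sum_{l:\,T_l\ \mathrm{ordinary}}a_{T_l}-k\bar a\big\|^2\le50k\rho$.

For a uniform tuple, the last squared norm has mean at most $k\rho$. By Markov's inequality, the three conditions fail with probabilities at most $1/25$, $1/25$ and $1/50$. A uniform tuple is therefore good with probability at least $9/10$.

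Given an independent sequence, *scan* a tuple by going through its entries in order and appending each one that keeps the sequence independent. The tuple *stalls* if fewer than $k/4$ entries are appended.

**Lemma 7.** *Let $d\ge k$, and fix an independent sequence of length at most $d$. A uniform tuple is good and stalls with probability at most*

$$\eta=3\cdot4^k\,\alpha^{k/2}\,(4+200k\rho/d)^d.$$

*Proof.* For a good tuple that stalls, let $F$ be the set of positions whose entries are appended or are not ordinary. Then $|F|\le0.35k$. Fix $F$ and the entries at these positions, and let $\mathcal T$ be the set of good stalling tuples with these data.

Let $E$ be the span of the $a_i$ for the items $i$ in the fixed sequence or at a position of $F$. Then $\dim E\le2d$. For $T\in\mathcal T$, each $a_{T_l}$ is within $n^2\cdot n^{-10}$ of $E$. So $\sum_la_{T_l}$ is within $n^{-7}$ of its orthogonal projection $p_T$ on $E$. The decoder therefore recovers $T$ from $p_T+G$ with probability at least $1/3$. The entries that are not ordinary are the same throughout $\mathcal T$. Hence all the $p_T$ lie in one ball in $E$ of squared radius $P=50k\rho$.

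A set that recovers $T$ contains its entries at more than $k/2$ positions outside $F$. A single set thus recovers at most $2^k\alpha^{k/2}n^{k-|F|}$ tuples of $\mathcal T$. Let $\phi$ be the standard Gaussian density. Summing the success probabilities gives

$$\frac{|\mathcal T|}3\le2^k\alpha^{k/2}n^{k-|F|}\int\max_{T\in\mathcal T}\phi(x-p_T)\,dx. \tag{4}$$

The directions orthogonal to $E$ integrate to 1. Within $E$, put the origin at the center of the ball, and let $\zeta=d/(d+P)$. Then $\|x-p_T\|^2\ge\zeta(\|x\|^2/2-P)$. The integral is therefore at most

$$e^{\zeta P/2}(2/\zeta)^{(\dim E)/2}\le(4+4P/d)^d.$$

Sum (4) over the at most $2^k$ sets $F$ and the $n^{|F|}$ choices of their entries, and divide by $n^k$. □

### 3.4 A walk that changes few cells

Set

$$q=600tb,\qquad \ell=19200\,\kappa t,\qquad d=\ell b/16=2\kappa q.$$

**Lemma 8.** *There are a set $\mathcal C$ of at most $q$ cells and an event $\mathcal E$ of probability $p$, where $\log(1/p)\le3+q\log(e+es/q)$, on which the following hold.*

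*(a) The states $\mu$ and $\mu'$ agree outside $\mathcal C$.*

*(b) $\|U(X-c(\mu))\|\le1$ and $X'\in[M]^n$.*

*(c) The state $\mu'$ belongs to a set of at most $2^{100hw}$ states determined by $X'$.*

*(d) At least half of the tuples of $Z$ are good.*

*Proof.* By Lemma 4(ii), we have $\theta<n/2$ and $W\le q$ with probability at least $\frac12-\frac1{20}$. Condition (b) fails with probability at most $o(1)+bQ/M=o(1)$. For (c), take the states whose probability given $X'$ is at least $2^{-100hw}$. By Lemma 4(iii) and Markov's inequality, (c) fails with probability at most $1/20$. Condition (d) fails with probability at most $1/5$.

Thus (b), (c), (d) and $W\le q$ hold together with probability at least $1/8$. There are at most $(e+es/q)^q$ sets of $\min(q,s)$ cells. Choose the one that most often contains all the changed cells on this event. □

**Lemma 9.** *With $\eta$ as in Lemma 7, at least one of the following holds:*

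$$\log(1/\eta)\le8\log(1/p)+12,\qquad\text{or}\qquad b\log n\le256\log(1/p)+128.$$

*Proof.* Put $Y=(X,\mu)$ and $Y'=(X',\mu')$. Let $\nu$ be the law of $(Y,Z,Y')$ conditioned on $\mathcal E$.

Before conditioning, $Z$ is uniform and independent of $Y$. Conditioning multiplies probabilities by at most $1/p$. The chain rule for relative entropy gives

$$\mathsf H_\nu(Z\mid Y)\ge\log|\mathcal Z|-\log(1/p). \tag{5}$$

The pair $(X',Z)$ determines $(X,Z)$, so each of its values has probability at most $1/(pM^n|\mathcal Z|)$ under $\nu$. Also, $\mathsf H_\nu(X')\le n\log M$ by (b), and $\mathsf H_\nu(\mu'\mid X')\le100hw$ by (c). Since $\mathsf H_\nu(Z\mid Y')\ge\mathsf H_\nu(X',Z)-\mathsf H_\nu(Y')$, we get

$$\mathsf H_\nu(Z\mid Y')\ge\log|\mathcal Z|-\log(1/p)-100hw. \tag{6}$$

Now define the walk. Draw $Y_0$ from the first marginal of $\nu$. For $l=1,\ldots,\ell$, take two steps.

1. Draw $(Z_l,Y_l')$ from $\nu$ conditioned on $Y=Y_{l-1}$.
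2. Draw $(Y_l,\bar Z_l)$ from $\nu$ conditioned on $Y'=Y'_l$.

The first step applies $Z_l$ and the second retracts $\bar Z_l$. By induction, all the triples $(Y_{l-1},Z_l,Y_l')$ and $(Y_l,\bar Z_l,Y'_l)$ have law $\nu$. Given the whole past of the walk, the entropies of $Z_l$ and $\bar Z_l$ are those in (5) and (6). Hence

$$\mathsf H(Z_1,\ldots,Z_\ell)\ge\ell\log|\mathcal Z|-\ell\log(1/p), \tag{7}$$

$$\mathsf H(Z_1,\bar Z_1,\ldots,Z_\ell,\bar Z_\ell\mid Y_0)\ge2\ell\log|\mathcal Z|-2\ell\log(1/p)-100\ell hw. \tag{8}$$

Starting from the empty sequence, scan the $\ell\beta$ tuples of $Z_1,\ldots,Z_\ell$. Call the final length of the sequence the *rank*.

*Case 1: the rank is less than $d$ with probability at least $1/2$.* When this happens, fewer than $4d/k=\ell\beta/4$ tuples fail to stall. By (d), at least $\ell\beta/2$ tuples are good. So at least $\ell\beta/4$ tuples are good and stall on a sequence shorter than $d$.

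We may assume $\eta<1$, since otherwise the first alternative is immediate. For independent uniform batches, Lemma 7 bounds the probability of the last event by $2^{\ell\beta}\eta^{\ell\beta/4}$. Lemma 2 and (7) give

$$\tfrac14\ell\beta\log(1/\eta)-\ell\beta\le2\ell\log(1/p)+2.$$

This implies the first alternative.

*Case 2: the rank is at least $d$ with probability at least $1/2$.* Let $x_0$ and $x_\ell$ be the vector parts of $Y_0$ and $Y_\ell$. Then

$$x_\ell=x_0+\sum_{l=1}^{\ell}\big(z(Z_l)-z(\bar Z_l)\big). \tag{9}$$

By (a), all states along the walk agree outside $\mathcal C$. By (b), $Ux_\ell$ therefore always lies in one of at most $2^{qw}$ unit balls determined by $Y_0$.

Suppose instead that $Y_0$ is fixed, the $2\ell$ batches are independent and uniform, and $x_\ell$ is defined by (9). The rank depends only on the items. When it is at least $d$, condition on all items and on all weights except those of the first $d$ appended entries. Lemma 5(i) then shows that $Ux_\ell$ lies in one of the balls with probability at most $2^{qw}n^{-d}$. Apply Lemma 2 and (8) to the event that the rank is at least $d$ and $Ux_\ell$ lies in one of the balls:

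$$d\log n-qw\le4\ell\log(1/p)+200\ell hw+2.$$

Since $w\le\kappa\log n$, the left side is at least $\frac12d\log n=\frac1{32}\ell b\log n$. Since $b\ge12800\kappa h$, we have $200\ell hw\le\frac1{64}\ell b\log n$. The second alternative follows. □

*Proof (Of Theorem 2).* Let $\bar t=\beta t$, so that $q$ and $d$ are both $\Theta(k\bar t)$. Substitute the value of $\eta$ and the bound on $\log(1/p)$ into Lemma 9. In the second alternative, use $k\log(1/\alpha)\le b\log n$. Either alternative gives

$$L=O(\log(1/\alpha))=O\left(\bar t\,\log\Big(2+\frac{s/k+\rho}{\bar t}\Big)\right). \tag{10}$$

Here $s/k+\rho=O(\epsilon^2s)$. Put $x=L/\bar t$. If $x\ge1$, then (10) gives $x=O(\log(2+\epsilon^2s/L)+\log x)$. So in every case $x=O(\log(2+\epsilon^2s/L))$. Finally, $\beta=O(1+\epsilon^2h)$, and (1) follows. □

The theorem also confirms that $\Theta(L/\epsilon^2)$ words is the optimal space in our model, once $\delta$ is below a small constant. Any algorithm can be given a buffer of $O(s)$ cells, after which $t=O(1)$ and $h=O(s)$. Bound (1) then forces $\epsilon^2s=\Omega(L)$.

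## 4 Lower bound for the COUNT-MIN guarantee

Error $\epsilon m_Rm_S$ is a weaker requirement, and the background $\psi$ of Section 3 has too much mass for it. We replace that background by a sparse one.

**Theorem 3.** *Let $\epsilon$ and $\delta$ be as in Theorem 2. Suppose that an algorithm with $s$ cells, history $h$ and update time $t$ returns $J\pm\epsilon m_Rm_S$ with probability at least $1-\delta$ on each legal input. Then*

$$t=\Omega\left(\frac{L}{(1+\epsilon h)\log(2+\epsilon s\log N)}\right).\qquad\square$$

COUNT-MIN with $D$ tables of $A$ counters fails with probability at most $(A\epsilon)^{-D}$. For $s\ge\epsilon^{-1}\log^2N$, it thus attains update time $O(1+L/\log(\epsilon s))$ with no history. In this range Theorem 3 shows that it is optimal among algorithms with history $O(1/\epsilon)$.

*Analysis.* Make the same preliminary assumptions as in Section 3.1. Keep the construction, but set

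$$k=\lfloor1/(60\epsilon)\rfloor,\qquad n'=1500(r+1),\qquad\tau=\sigma n,\qquad\Phi=\frac{5n'\tau\log n}{k}.$$

Draw independent uniform items $i_1,\ldots,i_{n'}$ and independent standard Gaussians $G'_1,\ldots,G'_{n'}$. In (2), use

$$\psi=(\sigma\log n)\mathbf 1+\tau\sum_{l=1}^{n'}(\log n+G'_l)\,e_{i_l}.$$

**Lemma 10.** *Lemmas 3 to 6 hold for this input, with $\rho=(\Phi/\tau)^2$ in Lemma 6.*

*Proof.* With probability $1-o(1)$, all the $G_i$ and $G'_l$ have absolute value at most $\frac12\log n$. Then the input is legal, $y\ge\Phi1_T$ coordinatewise, and $m_R\le2k\Phi$. Apart from the entries of $T$ and the $i_l$, all items have frequency at most $2\sigma\log n\le\Phi/8$. Applying $(i,1)$ to $S$ estimates $y_i$ to within $2\epsilon k\Phi\le\Phi/4$. Since $k+n'\le\sqrt n$, the thresholding argument of Lemma 3 applies. The proofs of Lemmas 4 and 5 do not use the form of $\psi$.

For Lemma 6, form $\Gamma$ from the multiset $\mathcal I=\{i_1,\ldots,i_{n'}\}$. Given $\mathcal I$, the vector $U\psi+\sigma G$ is Gaussian with covariance $\Gamma$ and known mean. Put $B=\Phi\Gamma^{-1/2}$, whose operator norm is at most $\Phi/\sigma\le n^2$. The input of Lemma 4(iv) can then be simulated exactly from $\sum_la_{T_l}+G$.

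Let $\lambda_i=\tau^2u_i^\top\Gamma^{-1}u_i$, and call $i$ ordinary if $\lambda_i\le1$. Ordinary items satisfy $\|a_i\|^2\le\rho$. By the Sherman–Morrison formula, $\lambda_i/(1+\lambda_i)$ is the term of $i$ in Lemma 5(iii) for the multiset obtained by adding $i$ to $\mathcal I$. For uniform $i$, symmetry bounds its expectation by $(r+1)/(n'+1)$. The expected fraction of items that are not ordinary is thus at most $1/750$.

By Markov's inequality, we can fix $\mathcal I$ so that this fraction is at most $1/250$ and the decoder fails with probability at most $3\cdot0.006<1/50$. □

*Proof (Of Theorem 3).* Sections 3.3 and 3.4 use the final vector (2) only through Lemmas 4 to 6, so (10) holds. Now $s/k+\rho=O(\epsilon s+(\epsilon s\log N)^2)$ and $\beta=O(1+\epsilon h)$. Since $\bar t\ge1$, the theorem follows. □

## 5 Conclusions

For weighted updates and the parameter range of Theorem 2, a space-optimal join estimator with update time $t=o(\log\frac1\delta)$ must carry $\Omega(\epsilon^{-2}\log\frac1\delta/t)$ words of history. In amortized cell probes, a buffer of that size in front of FAST-AGMS is sufficient. When the space exceeds $L/\epsilon^2$ and the history exceeds $1/\epsilon^2$, both by unbounded factors, our upper and lower bounds can differ by a factor $O(\log(2+\epsilon^2s/L))$. The proof uses weights of size $N^{\Omega(1)}$ and does not give these bounds for streams restricted to unit updates.

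## References

1. J. Alman and H. Yu. "Faster Update Time for Turnstile Streaming Algorithms". In *SODA*, 2020. arXiv:1911.01351.
2. N. Alon, P. B. Gibbons, Y. Matias, and M. Szegedy. "Tracking Join and Self-Join Sizes in Limited Storage". In *PODS*, 1999.
3. N. Alon, Y. Matias, and M. Szegedy. "The Space Complexity of Approximating the Frequency Moments". In *STOC*, 1996.
4. G. R. Blakley and P. Roy. "A Hölder Type Inequality for Symmetric Matrices with Nonnegative Entries". *Proceedings of the AMS*, 16, 1965.
5. M. Charikar, K. Chen, and M. Farach-Colton. "Finding Frequent Items in Data Streams". In *ICALP*, 2002.
6. G. Cormode and M. Garofalakis. "Sketching Streams Through the Net: Distributed Approximate Query Tracking". In *VLDB*, 2005.
7. G. Cormode and S. Muthukrishnan. "An Improved Data Stream Summary: The Count-Min Sketch and Its Applications". In *LATIN*, 2004.
8. S. Ganguly. "Lower Bounds on Frequency Estimation of Data Streams". In *CSR*, 2008.
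9. S. Ganguly, D. Kesh, and C. Saha. "Practical Algorithms for Tracking Database Join Sizes". In *FSTTCS*, 2005.
10. E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. "Lifting Linear Sketches: Optimal Bounds and Adversarial Robustness". arXiv:2503.19629, 2025.
11. K. Hosseini, S. Lovett, and G. Yaroslavtsev. "Optimality of Linear Sketching under Modular Updates". In *CCC*, 2019.
12. T. S. Jayram and D. P. Woodruff. "Optimal Bounds for Johnson-Lindenstrauss Transforms and Streaming Problems with Subconstant Error". *ACM Transactions on Algorithms*, 9(3), 2013.
13. C. Jiang, Y. Liu, and H. Yu. "Turnstile Streaming Algorithms Might (Still) as Well Be Linear Sketches, for Polynomial-Length Streams". Preprint, 2026.
14. K. G. Larsen, J. Nelson, and H. L. Nguyen. "Time Lower Bounds for Nonadaptive Turnstile Streaming Algorithms". In *STOC*, 2015. arXiv:1407.2151.
15. Y. Li, H. L. Nguyen, and D. P. Woodruff. "Turnstile Streaming Algorithms Might as Well Be Linear Sketches". In *STOC*, 2014.
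16. M. Naor and V. Teague. "Anti-persistence: History Independent Data Structures". In *STOC*, 2001.
17. E. Price and D. P. Woodruff. "(1+ε)-Approximate Sparse Recovery". In *FOCS*, 2011.
18. B. Szegedy. "An Information Theoretic Approach to Sidorenko's Conjecture". Preprint, 2014.
19. M. Thorup and Y. Zhang. "Tabulation Based 4-Universal Hashing with Applications to Second Moment Estimation". In *SODA*, 2004.
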